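\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{result}{Result}
\newtheorem{assertion}{Assertion}
\theoremstyle{definition}
\newtheorem{com}{Comment}
\newtheorem{ex}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf{1}}

\title{\bf On a reverse Huber inequality at high thresholds and maximal scores in round-robin tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huber's inequality, as extended by Malinovsky and Moon, bounds the joint distribution function of tournament scores by the product of its marginals. For independent constant-sum games with arbitrary distributions on $\{0,\ldots,m\}$, we prove the reverse inequality up to a factor $\exp(-C\sum_i\beta_i^2)$, provided that each player's Chernoff bound $\beta_i$ is below a constant. The constants depend only on $m$, and the order of the exponent is best possible. We deduce lower-tail estimates for the normalized maximal score in the Cram\'er range. In that range, if the score variances are comparable, we also find the exact first-order size of the logarithmic gap in Huber's inequality.
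\end{abstract}

\section{Introduction and Background}

Consider $n$ players, every two of whom meet in a game in which $m$ points are shared. Player $i$ takes $X_{ij}\in\{0,\ldots,m\}$ points from the game with player $j$, who takes $X_{ji}=m-X_{ij}$. Different games are independent. We write $s_i=\sum_{j\ne i}X_{ij}$ for the score of player $i$, and $\mu_i$ and $\sigma_i^2$ for its mean and variance. When the variances are positive, $s_i^*=(s_i-\mu_i)/\sigma_i$ is the normalized score and $s_{(n)}^*=\max_i s_i^*$.

\cite{H1963} proved the following inequality for $m=1$. The general case is the main theorem of \cite{MM2022}.

\begin{result}[\cite{MM2022}]\label{res}
For all integers $k_1,\ldots,k_n$,
\begin{equation}\label{eq:huber}
F:=P(s_1\le k_1,\ldots,s_n\le k_n)\ \le\ \Pi:=\prod_{i=1}^nP(s_i\le k_i).
\end{equation}
\end{result}

Both papers use this inequality to locate $s_{(n)}^*$ near $\sqrt{2\log n}$. \cite{MR2023} later showed that the scores are negatively associated, also for real-valued games. Conditional forms of negative dependence were obtained by \cite{KN2012} for win-or-lose games and by \cite{R2022} for binomial games, and \cite{SZH2025} showed that such forms can fail for general distributions. For equally strong players, limit laws of the extreme scores are given in \cite{M2022,M2026a}, and ties among the leaders are studied in \cite{MM2024}, \cite{AM2024} and \cite{M2026b}.

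These results do not determine how much is lost in \eqref{eq:huber}. Negative association permits Poisson approximation in total variation \citep{BHJ1992,MR2023}, and the proof of Result~\ref{res} gives
\begin{equation}\label{eq:additive}
0\le \Pi-F\le-\sum_{i<j}\Cov(I_i,I_j),\qquad I_i=\one\{s_i>k_i\};
\end{equation}
see \eqref{eq:split} below. These estimates are additive. If every player exceeds the threshold with probability $p$, then $\Pi\le e^{-np}$, so an error that is polynomially small in $n$ leaves no lower bound for $F$ once $np$ is a large multiple of $\log n$. The local lemma of \cite{EL1975} is multiplicative, but it needs $p=O(1/n)$ here, because every two scores are dependent.

Multiplicative estimates are known in special models. \cite{MW1996} and \cite{IIM2020} enumerate tournaments and orientations with given scores asymptotically. For the analogous problem of the maximum degree of a random graph, the lower tail was determined by \cite{RS2000} and \cite{MWW2002}. All of these works concern two-valued edge variables.

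In this paper we bound $F/\Pi$ from below in the full model of Result~\ref{res}. Theorem~\ref{thm:main} applies whenever every $k_i-\mu_i$ is at least a sufficiently large multiple, depending only on $m$, of $\sigma_i+m$. It assumes nothing about the distributions of the games, the strengths of the players or the sizes of the variances. Under an additional smallness condition on each player's opponents, Theorem~\ref{thm:cov} approximates $\log(F/\Pi)$ from both sides by $\sum_{i<j}\Cov(I_i,I_j)$. These two theorems complement \eqref{eq:huber} much as the inequality of \cite{J1990} complements Harris's inequality. Theorem~\ref{thm:max} applies them to the maximal score. For instance, if the scores have a common variance much larger than $(\log n)^3$, then within the Cram\'er range the two sides of \eqref{eq:huber} for the event $\{s_{(n)}^*\le x\}$, $x\to\infty$, are asymptotically equal exactly when $x^2-\log n\to\infty$.

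\section{Main Results}

By a \emph{generalized tournament} we mean the model above, with an arbitrary distribution for each game. Games for fewer than $m$ points and unplayed games are included, since adding a constant to a score only shifts its threshold. Throughout, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

Fix integers $k_1,\ldots,k_n$ and put
\[
A_i=\{s_i\le k_i\},\qquad A_S=\bigcap_{i\in S}A_i,\qquad p_i=1-P(A_i),\qquad v_{ij}=\Var(X_{ij}).
\]
We measure the height of the threshold $k_i$ by the Chernoff bound
\begin{equation}\label{eq:beta}
\beta_i=\min_{0\le t\le 1/m}E\,e^{t(s_i-k_i)},
\end{equation}
and we let $t_i$ be a minimizer. Thus $p_i\le\beta_i$ and $0<\beta_i\le1$.

Let $L_{ij}(t)=\log Ee^{tX_{ij}}$. To \emph{tilt} $X_{ij}$ by $t$ is to multiply the probability of each value $u$ by $e^{tu-L_{ij}(t)}$. The tilted variable has mean $L_{ij}'(t)$ and variance $L_{ij}''(t)$, and it increases stochastically with $t$. The multiplier lies between $e^{-m|t|}$ and $e^{m|t|}$, so
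\begin{equation}\label{eq:var}
e^{-m|t|}v_{ij}\le L_{ij}''(t)\le e^{m|t|}v_{ij}.
\end{equation}
Hence $f(t)=\log Ee^{t(s_i-k_i)}$ satisfies $\sigma_i^2/e\le f''\le e\sigma_i^2$ on $[0,1/m]$. Also $f(0)=0$ and $t_if'(t_i)\le0$. Taylor's formula about $t_i$, and then about $0$ with $t=1/(\sigma_i+m)$, gives
\begin{equation}\label{eq:tsigma}
t_i^2\sigma_i^2\le 2e\log(1/\beta_i),\qquad
\beta_i\le\exp\Big(2-\frac{k_i-\mu_i}{\sigma_i+m}\Big).
\end{equation}

\begin{thm}\label{thm:main}
For every $m$ there are $c,C>0$ with the following property. In every generalized tournament, if $\beta_i\le c$ for all $i$, then
\begin{equation}\label{eq:main}
\exp\Big(-C\sum_{i=1}^n\beta_i^2\Big)\prod_{i=1}^nP(s_i\le k_i)\ \le\ P(s_1\le k_1,\ldots,s_n\le k_n)\ \le\ \prod_{i=1}^nP(s_i\le k_i).
\end{equation}
In particular, this holds if $k_i\ge\mu_i+(2+\log(1/c))(\sigma_i+m)$ for all $i$.
\end{thm}

\begin{proof}
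The upper bound is Result~\ref{res}, and the last sentence follows from \eqref{eq:tsigma}. The difficulty in the lower bound is that conditioning on $A_j$ pushes points towards the opponents of $j$. We shall show that this push is no stronger than a tilt by a small number $\lambda_j$, and we shall cancel it in advance where necessary. We use two assertions, which are proved in Appendices A and B.

\begin{assertion}\label{as:1}
Let $X_1,\ldots,X_r$ be independent with values in $\{0,\ldots,m\}$, let $s$ be their sum, and let $k$ be an integer. For $J\subseteq\{1,\ldots,r\}$ put $T=\sum_{j\in J}(X_j-EX_j)$. If $H\ge0$ is a nondecreasing function of $(X_1,\ldots,X_r)$, then
\begin{equation}\label{eq:anti1}
\Var(T)\,E[H;\,s=k]\le 2m\,E[HT^+].
\end{equation}
If $H\ge0$ is either nondecreasing or nonincreasing, then
\begin{equation}\label{eq:anti2}
E[H;\,s=k]\le\frac{3m\,(EH^2)^{1/2}}{1+\sqrt{\Var(s)}}.
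\end{equation}
\end{assertion}

For an antisymmetric real array $\theta=(\theta_{ij})$, let $P_\theta$ be the law of the tournament in which each $X_{ij}$ is tilted by $\theta_{ij}$. This is consistent because $X_{ji}=m-X_{ij}$. Given a reference array $\alpha$, also antisymmetric, and a set $U$ of players, call $\theta$ \emph{$U$-admissible} if
\[
\alpha_{ij}-2/m\le\theta_{ij}\le\alpha_{ij}\qquad\text{for all } i\in U,\ j\ne i.
\]
Put $N_i=\{k_i-m<s_i\le k_i+m\}$. Changing the result of one game can affect $A_i$ only if $N_i$ occurs. If $s_i\le k_i-m$, then $A_i$ survives any such change.

\begin{assertion}\label{as:2}
There is $K=K(m)\ge1$ for which the following holds. Let $|\alpha_{ij}|\le1/m$ and $0\le\lambda_j\le1/m$ for all $i,j$, and let $V$ be a set of players. Suppose that each $i\in V$ has a set $J_i$ of opponents such that, with $w_i=(\sum_{j\in J_i}v_{ij})^{1/2}$,
\begin{equation}\label{eq:cond}
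K\beta_i\le1,\qquad
t_i\sum_{j\ne i}v_{ij}(\alpha_{ij}+\lambda_j)^+\le1,\qquad
\frac{K\beta_i}{1+w_i}\Big(1+\frac{\sum_{j\in J_i}v_{ij}\lambda_j}{1+w_i}\Big)\le\lambda_i .
\end{equation}
Let $i\in U\subseteq V$ and $S=U\setminus\{i\}$, and let $\theta$ be $U$-admissible. Then $P_\theta(A_S)>0$, and:
\begin{enumerate}
\item[(a)] $\log E_\theta[\exp(t_i\sum_{j\in J}X_{ij})\mid A_S]\le e^3+\sum_{j\in J}L_{ij}(t_i)$ for every set $J$ of opponents of $i$;
\item[(b)] $P_\theta(s_i>k_i-m\mid A_S)\le1/4$;
\item[(c)] $P_\theta(N_i\mid A_S)\le\lambda_i/2$;
\item[(d)] if $l\notin U$ and $g(u)$ is the $P_\theta$-probability of $A_U$ when $X_{li}$ is set equal to $u$, then $0<g(u)\le g(u+1)\le e^{\lambda_i}g(u)$ for $0\le u<m$.
\end{enumerate}
\end{assertion}

\noindent\emph{Step 1: choice of $\lambda$ and $\alpha$.}
For a positive vector $\lambda$, let $J_i=\{j\ne i:\lambda_j\le2\lambda_i\}$ and define $w_i$ as above. We claim that $\lambda$ can be chosen so that, for every $i$,
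\begin{equation}\label{eq:lambda}
\lambda_i\le2K\beta_i\le\lambda_i(1+w_i)
\qquad\text{and}\qquad
\lambda_i^2\sum_{j\ne i:\ \lambda_j\le\lambda_i}v_{ij}\le(4K\beta_i)^2.
\end{equation}
Start with $\lambda_i=2K\beta_i$, which satisfies the first condition. Whenever the second fails for some $i$, halve $\lambda_i$. The new values satisfy $\lambda_iw_i>2K\beta_i$, and the sets $J_j$, $j\ne i$, can only grow. So the first condition is preserved for all players. It implies $\lambda_i\ge2K\beta_i/(1+\sigma_i)$, and therefore the procedure stops.

Relabel the players so that $\lambda_1\le\cdots\le\lambda_n$, and set $\alpha_{ij}=-\alpha_{ji}=\lambda_i$ for $j<i$. With $\tau_i=(\sum_{j<i}v_{ij})^{1/2}$, we have
\begin{equation}\label{eq:tau}
\lambda_i\tau_i\le4K\beta_i.
\end{equation}
The number $\alpha_{ij}+\lambda_j$ is zero for $j>i$ and is at most $2\lambda_i$ for $j<i$. By \eqref{eq:tsigma} and \eqref{eq:tau}, the second expression in \eqref{eq:cond} is at most
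\[
2t_i\lambda_i\tau_i^2\le8K\beta_i\sqrt{2e\log(1/\beta_i)}.
\]
By \eqref{eq:lambda} and the definition of $J_i$, the third is at most $\lambda_i/2+2K\beta_i\lambda_i$. Hence, if $c$ is small enough, Assertion~\ref{as:2} applies with $V=\{1,\ldots,n\}$. Note that $\alpha$ is $U$-admissible for every $U$.

\medskip
\noindent\emph{Step 2: the cost of tilting.}
Write $A=A_V$. Fix $j<i$, put $S=V\setminus\{i,j\}$, and let $g(u)$ be the $P_\alpha$-probability of $A$ when $X_{ij}$ is set equal to $u$. By (b), applied to $i$ and to $j$, we have $g(u)\ge P_\alpha(A_S)/2$. By (c),
\[
g(u+1)-g(u)\le P_\alpha(N_j\cap A_S)\le\lambda_jP_\alpha(A_S)/2.
\]
So $g(u)e^{-\lambda_ju}$ is nonincreasing. Up to a constant factor, this function is the density of the conditional law of $X_{ij}$ given $A$ with respect to the original law tilted by $\lambda_i+\lambda_j$. Therefore
\[
E_\alpha[X_{ij}\mid A]\le L_{ij}'(\lambda_i+\lambda_j)\le EX_{ij}+2e^2\lambda_iv_{ij}.
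\]
Also,
\[
\log\frac{dP_\alpha}{dP}=\sum_{j<i}\{\lambda_iX_{ij}-L_{ij}(\lambda_i)\}\le\sum_{j<i}\lambda_i(X_{ij}-EX_{ij}).
\]
Jensen's inequality and \eqref{eq:tau} now give
\begin{equation}\label{eq:cost}
\log\frac{P(A)}{P_\alpha(A)}\ge-E_\alpha\Big[\log\frac{dP_\alpha}{dP}\,\Big|\,A\Big]\ge-2e^2\sum_i\lambda_i^2\tau_i^2\ge-C\sum_i\beta_i^2.
\end{equation}

\medskip
\noindent\emph{Step 3: adding the players one at a time.}
Fix $i$, and now let $S=\{1,\ldots,i-1\}$. We show that
\begin{equation}\label{eq:onestep}
P_\alpha(s_i>k_i\mid A_S)\le p_i+C\beta_i^2.
\end{equation}
Adjoin variables $Y_1,\ldots,Y_{i-1}$, independent of each other and of the games, where $Y_l$ has the untilted law of $X_{il}$. For $j<i$ put
\[
Z_j=\sum_{l>j,\ l\ne i}X_{il},\qquad R_j=Z_j+\sum_{l<j}Y_l,\qquad M_j=\{k_i-m<R_j\le k_i\},
\]
\[
D_j=P_\alpha(R_j+X_{ij}>k_i,\ A_S)-P_\alpha(R_j+Y_j>k_i,\ A_S).
\]
The sum of the $D_j$ telescopes from $s_i$ to $\sum_{l<i}Y_l+\sum_{l>i}X_{il}$. The latter variable is independent of $A_S$. It exceeds $k_i$ with probability at most $p_i$, because $\alpha_{il}\le0$ for $l>i$. Thus
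\begin{equation}\label{eq:tel}
P_\alpha(s_i>k_i,\ A_S)\le p_iP_\alpha(A_S)+\sum_{j<i}D_j.
\end{equation}

To bound $D_j$, condition on everything except $Y_j$ and the game $(i,j)$. Let $a(u)=\one\{R_j+u>k_i\}$, and let $b(u)$ be the indicator of $A_S$ when $X_{ij}=u$. The conditional difference is
\[
\Cov_\alpha\big(a(X_{ij}),b(X_{ij})\big)+\{E_\alpha a(X_{ij})-Ea(Y_j)\}\,E_\alpha b(X_{ij}).
\]
Both $a$ and $b$ are $1$-Lipschitz on the integers. So the covariance is at most $L_{ij}''(\lambda_i)\le ev_{ij}$. Since $X_{ij}$ is stochastically larger than $Y_j$, the expression in braces is at most $E_\alpha X_{ij}-EY_j\le e\lambda_iv_{ij}$. Moreover, $a$ is constant unless $M_j$ occurs, and $b$ is constant unless $N_j\cap A_{S\setminus\{j\}}$ occurs. Hence
\begin{equation}\label{eq:D}
D_j\le ev_{ij}\big\{P_\alpha(M_j\cap N_j\cap A_{S\setminus\{j\}})+\lambda_iP_\alpha(M_j\cap A_S)\big\}.
\end{equation}

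Let $q_j=(\sum_{l\le j}v_{il})^{1/2}$, with $q_0=0$. Tilt $Y_1,\ldots,Y_{j-1}$ by $t_i$, and apply \eqref{eq:anti2} with $H=1$ to each of the $m$ values of their sum that produce $M_j$. This gives
\[
P_\alpha(M_j\mid\text{all games})\le\frac{C}{1+q_{j-1}}\exp\Big(t_i(Z_j-k_i)+\sum_{l<j}L_{il}(t_i)\Big).
\]
Weighting $P_\alpha$ by $e^{t_iZ_j}$ produces a law $P_\theta$ for which $\theta$ is $S$-admissible. So (c) and (b), for the player $j\in S$, yield
\[
E_\alpha[e^{t_iZ_j};\,N_j\cap A_{S\setminus\{j\}}]\le\tfrac12\lambda_jE_\alpha[e^{t_iZ_j};\,A_{S\setminus\{j\}}]\le\lambda_iE_\alpha[e^{t_iZ_j};\,A_S].
\]
By (a), and because $L_{ij}(t_i)\ge0$,
\[
\exp\Big(-t_ik_i+\sum_{l<j}L_{il}(t_i)\Big)E_\alpha[e^{t_iZ_j}\mid A_S]\le C\beta_i.
\]
Substituting the last three displays in \eqref{eq:D}, we obtain
\[
\frac{D_j}{P_\alpha(A_S)}\le C\beta_i\lambda_i\frac{v_{ij}}{1+q_{j-1}}\le C\beta_i\lambda_i(q_j-q_{j-1}),
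\]
since $v_{ij}=q_j^2-q_{j-1}^2$ and $q_j\le q_{j-1}+m$. The right sides sum to $C\beta_i\lambda_i\tau_i$. So \eqref{eq:onestep} follows from \eqref{eq:tau} and \eqref{eq:tel}.

Finally, if $c$ is small enough, \eqref{eq:onestep} gives
\[
P_\alpha(A)\ge\prod_i(1-p_i-C\beta_i^2)\ge\Pi\exp\Big(-4C\sum_i\beta_i^2\Big).
\]
Together with \eqref{eq:cost}, this proves \eqref{eq:main}.
\end{proof}

We next identify the main term of $\log(F/\Pi)$ when no player is pushed far by the others. Put
\[
\gamma_i=\frac{\beta_i}{1+\sigma_i},\qquad
\varepsilon_i=\Big(\sum_{j\ne i}v_{ij}\gamma_j^2\Big)^{1/2},\qquad
\delta=\max_i\Big\{\beta_i+\varepsilon_i\sqrt{\log(e/\beta_i)}\Big\}.
\]
For example, if the $\sigma_i$ are within bounded factors of one another and the $\beta_i$ are within bounded factors of a small number $\beta$, then $\delta$ is at most of order $\beta\sqrt{\log(1/\beta)}$, whatever the value of $n$.

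\begin{thm}\label{thm:cov}
For every $m$ there are $c,C>0$ such that every generalized tournament with $\delta\le c$ satisfies
\begin{equation}\label{eq:cov}
\Big|\log\frac F\Pi-\sum_{i<j}\Cov(I_i,I_j)\Big|\le C\delta\sum_{i<j}v_{ij}\gamma_i\gamma_j .
\end{equation}
\end{thm}

\begin{proof}
Implied constants in this proof depend only on $m$. Following \cite{MM2022}, we \emph{split} the games one at a time, replacing $X_{ij}$ and $X_{ji}$ by independent variables with the same marginal laws. This leads from $F$ to $\Pi$. Consider the step at which $(i,j)$ is split, and let $F^-$ and $F^+$ be the joint distribution functions at $(k_1,\ldots,k_n)$ before and after it. Put
\[
V=\{1,\ldots,n\}\setminus\{i,j\},\qquad s_i'=s_i-X_{ij},\qquad s_j'=s_j-X_{ji}.
\]
The indicator of $A_i$ equals
\[
\one\{s_i'\le k_i-m\}+\sum_{g=0}^{m-1}\one\{s_i'=k_i-g\}\one\{X_{ij}\le g\},
\]
and similarly for $A_j$. This gives the identity of Malinovsky and Moon,
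\begin{equation}\label{eq:split}
F^+-F^-=\sum_{g,h=0}^{m-1}W(g,h)\,P(s_i'=k_i-g,\ s_j'=k_j-h,\ A_V),
\end{equation}
where $W(g,h)=-\Cov(\one\{X_{ij}\le g\},\one\{X_{ji}\le h\})\ge0$ and $\sum_{g,h}W(g,h)=v_{ij}$. With $A_V$ omitted, the same calculation gives
\begin{equation}\label{eq:split2}
-\Cov(I_i,I_j)=\sum_{g,h=0}^{m-1}W(g,h)\,P(s_i'=k_i-g)\,P(s_j'=k_j-h).
\end{equation}
We must show that conditioning on $A_V$ has little effect on these point probabilities.

Let $G$ be the probability of $A_V$ as a function of prescribed values of $X_{il}$ and $X_{jl}$, $l\in V$. We claim that, for a constant $C_0=C_0(m)$,
\begin{equation}\label{eq:lip}
\begin{gathered}
G>0,\text{ and raising $X_{il}$ or $X_{jl}$ by one}\\
\text{multiplies $G$ by a factor in }[1,e^{C_0\gamma_l}].
\end{gathered}
\end{equation}
Regard each game that has already been split as two games against new players, and make the prescribed games deterministic. The result is a generalized tournament, whose parameters we mark with a tilde. At most two games of a player $l\in V$ have been made deterministic, so
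\[
e^{-2}\beta_l\le\tilde\beta_l\le e^2\beta_l,\qquad \sigma_l-m\le\tilde\sigma_l\le\sigma_l,\qquad \tilde\gamma_l\le C\gamma_l.
\]
Take $\alpha=0$, let $J_l$ contain all opponents of $l$, and put $\lambda_l=2K\tilde\gamma_l$ for $l\in V$ and $\lambda_l=0$ otherwise. By the Cauchy--Schwarz inequality, $\sum_h\tilde v_{lh}\lambda_h\le C\tilde\sigma_l\varepsilon_l$ for $l\in V$. In view of \eqref{eq:tsigma}, the three expressions in \eqref{eq:cond} are then at most $C\delta$, $C\delta$ and $K\tilde\gamma_l(1+C\delta)$. So Assertion~\ref{as:2} applies when $c$ is small, and part (d), with $U=V$ and $\theta=0$, gives \eqref{eq:lip}. (The function $G$ does not depend on a coordinate whose game has been split.)

The next assertion is proved in Appendix C.

\begin{assertion}\label{as:3}
Let $\delta$ be sufficiently small, and let $H$ be a function of $(X_{il})_{l\in V}$ with property \eqref{eq:lip}. Then $E[H;\,s_i'>k_i-m]\le C\beta_iEH$, and for $k_i-m<k\le k_i$,
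\[
P(s_i'=k)\le C\gamma_i,\qquad
\Big|\frac{E[H;\,s_i'=k]}{EH}-P(s_i'=k)\Big|\le C\delta\gamma_i.
\]
\end{assertion}

The vectors $(X_{il})_{l\in V}$ and $(X_{jl})_{l\in V}$ are independent, and averaging $G$ over either of them preserves \eqref{eq:lip} in the other. Apply Assertion~\ref{as:3} to player $i$ with the games of $j$ fixed, and then to player $j$ with the games of $i$ averaged out. For $0\le g,h<m$ we get
\[
P(s_i'=k_i-g,\ s_j'=k_j-h\mid A_V)=P(s_i'=k_i-g)P(s_j'=k_j-h)+O(\delta\gamma_i\gamma_j).
\]
By \eqref{eq:split} and \eqref{eq:split2},
\[
\frac{F^--F^+}{P(A_V)}=\Cov(I_i,I_j)+O(\delta v_{ij}\gamma_i\gamma_j),\qquad
|\Cov(I_i,I_j)|\le Cv_{ij}\gamma_i\gamma_j\le C\delta^2.
\]
The first bound in Assertion~\ref{as:3}, used for both players, shows that $F^+/P(A_V)=1+O(\delta)$. Consequently,
\[
\log(F^-/F^+)=\Cov(I_i,I_j)+O(\delta v_{ij}\gamma_i\gamma_j).
\]
Summing over the games proves \eqref{eq:cov}.
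\end{proof}

We turn to the maximal score. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\Delta_n(x)=\log\frac{\prod_{i=1}^nP(s_i^*\le x)}{P(s_{(n)}^*\le x)},\qquad
\rho_n=\sum_{i<j}\frac{v_{ij}}{\sigma_i\sigma_j}=-\sum_{i<j}\Cov(s_i^*,s_j^*).
\]
Result~\ref{res} says that $\Delta_n(x)\ge0$.

\begin{thm}\label{thm:max}
Consider any sequence of generalized tournaments with $m$ fixed and $n\to\infty$. Suppose that $x=x_n\to\infty$ and $x=o(\min_i\sigma_i^{1/3})$.
\begin{enumerate}
\item[(i)] For all large $n$, $\Delta_n(x)\le Cn\varphi(x)^2$. Moreover,
\[
-\log P(s_{(n)}^*\le x)\sim n(1-\Phi(x)).
\]
\item[(ii)] If also $\max_i\sigma_i/\min_i\sigma_i$ is bounded, then $\rho_n$ is of exact order $n$ and
\[
\Delta_n(x)\sim\rho_n\,\varphi(x)^2.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $k_i=\lfloor\mu_i+x\sigma_i\rfloor$. All estimates below are uniform in $i$. We use Cram\'er's theorem in the form proved by \cite{F1943}: if $s$ is a sum of independent variables bounded by a fixed constant, $\sigma^2=\Var(s)$, $x\to\infty$ and $x^3/\sigma\to0$, then $P(s>Es+x\sigma)\sim1-\Phi(x)$, uniformly in the distributions of the summands. Thus
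\begin{equation}\label{eq:cramer}
p_i\sim1-\Phi(x)\sim\varphi(x)/x.
\end{equation}
By \eqref{eq:var}, $\log Ee^{t(s_i-k_i)}\ge-tx\sigma_i+t^2\sigma_i^2/(2e)$ on $[0,1/m]$, so $t_i\le2ex/\sigma_i$. For $0\le t\le2ex/\sigma_i$, \eqref{eq:var} also gives
\[
\log Ee^{t(s_i-k_i)}=-tx\sigma_i+t^2\sigma_i^2/2+o(1).
\]
Hence
\begin{equation}\label{eq:betaasy}
\beta_i\sim e^{-x^2/2}=\sqrt{2\pi}\,\varphi(x).
\end{equation}
Part (i) follows from Theorem~\ref{thm:main}, because $-\log\Pi\sim n(1-\Phi(x))$ and $\varphi(x)^2=o(1-\Phi(x))$.

For (ii), note that
\[
\frac n2\cdot\frac{\min_i\sigma_i}{\max_i\sigma_i}\le\rho_n\le\frac n2,
\]
and that $\delta=O(x\varphi(x))\to0$ by \eqref{eq:betaasy}. The right side of \eqref{eq:cov} is therefore $o(n\varphi(x)^2)$, and it remains to prove that
\begin{equation}\label{eq:covsum}
\sum_{i<j}\Cov(I_i,I_j)=-\rho_n\varphi(x)^2+o(n\varphi(x)^2).
\end{equation}
A local limit theorem need not hold under our assumptions. We use instead the standard proof of the level-one inequality for Boolean functions \citep[cf.][]{T1996}. Put
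\[
\xi_{ij}=X_{ij}-EX_{ij},\qquad h_{ij}=E[I_i\mid X_{ij}]-p_i,\qquad \eta_i=\Big(\sum_{j\ne i}Eh_{ij}^2\Big)^{1/2}.
\]
Then
\begin{equation}\label{eq:inner}
\sum_{j\ne i}E[h_{ij}\xi_{ij}]=E[(s_i-\mu_i)I_i]\ge x\sigma_ip_i,
\end{equation}
and so $\eta_i\ge xp_i$ by the Cauchy--Schwarz inequality.

The increments of $h_{ij}$, as a function of $X_{ij}$, are probabilities $P(s_i-X_{ij}=k)$ with $k_i-m<k\le k_i$. They are at most $C\gamma_i$ by Assertion~\ref{as:3}. Therefore $Y=\sum_jh_{ij}/\eta_i$ has variance one and is a sum of independent centered variables, each with range at most $C/\sigma_i$. The argument for \eqref{eq:var} gives $\log Ee^{xY}\le e^{Cx/\sigma_i}x^2/2$. On the other hand, $E[Y\mid I_i=1]=\eta_i/p_i$, so Jensen's inequality gives $Ee^{xY}\ge p_i\exp(x\eta_i/p_i)$. Since $\log(1/p_i)\sim x^2/2$, we conclude that $\eta_i\sim xp_i\sim\varphi(x)$. By \eqref{eq:inner},
\[
\sum_{j\ne i}E\Big(h_{ij}-\frac{\varphi(x)}{\sigma_i}\xi_{ij}\Big)^2\le\eta_i^2-2\varphi(x)xp_i+\varphi(x)^2=o(\varphi(x)^2).
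\]
Finally, $I_i$ and $I_j$ are independent given $X_{ij}$, so $\Cov(I_i,I_j)=E[h_{ij}h_{ji}]$. Also $E[\xi_{ij}\xi_{ji}]=-v_{ij}$. The last display and the Cauchy--Schwarz inequality, applied to the sum over all pairs, give \eqref{eq:covsum}.
\end{proof}

\begin{com}
By \eqref{eq:betaasy} and Theorem~\ref{thm:max}(ii), the term $\beta_i^2$ in Theorem~\ref{thm:main} cannot be replaced by a function of $\beta_i$ that is $o(\beta_i^2)$ as $\beta_i\to0$, for any $m$. In the range of Theorem~\ref{thm:max}, $\beta_i^2\sim4\pi p_i^2\log(1/p_i)$. Under the hypotheses of part (ii), the upper bound \eqref{eq:huber} is improved by the factor $\exp\{-(1+o(1))\rho_n\varphi(x)^2\}$.
\end{com}

\begin{cor}\label{cor}
Let $m$ be fixed, and suppose that $\min_i\sigma_i^2/(\log n)^3\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $0<a<1$,
\[
P\big(s_{(n)}^*\le\sqrt{2a\log n}\big)=\exp\Big\{-(1+o(1))\frac{n^{1-a}}{\sqrt{4\pi a\log n}}\Big\}.
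\]
\item[(ii)] If $\sigma_1=\cdots=\sigma_n$ and $x$ is as in Theorem~\ref{thm:max}, then $\Delta_n(x)\to0$ if and only if $x^2-\log n\to\infty$. If instead $x^2-\log n\to y\in\mathbb R$, then
\[
\frac{P(s_{(n)}^*\le x)}{\prod_iP(s_i^*\le x)}\to\exp\Big(-\frac{e^{-y}}{4\pi}\Big).
\]
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:max}(i) and \eqref{eq:cramer}. In part (ii), $\rho_n=n/2$, so $\Delta_n(x)\sim ne^{-x^2}/(4\pi)$.
\end{proof}

\begin{com}
We have not optimized the constants. Our lower bounds do not cover thresholds near or below the means. Some restriction is unavoidable, since the scores have a constant sum and so $F=0$ whenever $\sum_ik_i<\sum_i\mu_i$.
\end{com}

\section{Examples}

The first two examples apply the results. The last two show the role of the hypotheses.

\begin{ex}[Chess]
Let each game be drawn with a fixed probability $q\in[0,1)$, and otherwise be won by either player with equal probability. A win is worth $1$ and a draw $1/2$, so doubling the scores gives $m=2$. For fixed $y$ and
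\[
z_n=\frac{n-1}2+\frac12\sqrt{(n-1)(1-q)(\log n+y)},
\]
Corollary~\ref{cor} gives
\[
P\big(\max_is_i\le z_n\big)\sim\exp\Big(-\frac{e^{-y}}{4\pi}\Big)\,P(s_1\le z_n)^n.
\]
The logarithms of both sides are of order $-\sqrt{n/\log n}$, so these probabilities are far smaller than the error in \eqref{eq:additive}.
\end{ex}

\begin{ex}[Widely spread strengths]
Let $m=1$, and let $i$ beat $j$ with the Bradley--Terry probability $2^i/(2^i+2^j)$. Then $v_{ij}\le2^{-|i-j|}$ and $\sigma_i^2\le2$, so no normal approximation is available. Take $k_i=\lfloor\mu_i+d\rfloor$. Choosing $t=1$ in \eqref{eq:beta} gives $\beta_i\le e^{4-d}$. By Theorem~\ref{thm:main}, for all $n$ and all $d$ above an absolute constant,
\[
\exp(-Cne^{-2d})\le\frac{P(s_i\le\mu_i+d\text{ for all }i)}{\prod_iP(s_i\le\mu_i+d)}\le1.
\]
\end{ex}

\begin{ex}[Small tail probabilities do not suffice]
Let player $n$ play one win-or-lose game against each other player, losing it with probability $\epsilon\in(0,1)$, and let no other games be played. Take $k_n=n-2$ and $k_i=0$ for $i<n$. For large $n$, every $p_i$ is at most $\epsilon$. Yet $F=0$, because the scores sum to $n-1$. So the hypothesis of Theorem~\ref{thm:main} cannot be weakened to $\max_ip_i\le c$.
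\end{ex}

\begin{ex}[Very unequal variances]
Divide the players into groups of sizes $r=\lfloor\sqrt n\rfloor$ and $n-r$. Players in different groups play one fair win-or-lose game, and no other games are played. Then $\rho_n=\sqrt{r(n-r)}=o(n)$. Take $x=\frac12\sqrt{\log n}$.

The centered scores sum to zero. Hence, on $\{s_{(n)}^*\le x\}$, the normalized scores in the larger group sum to at least $-x\rho_n$. These scores are independent copies of a normalized fair binomial variable $s^*$. With $p=P(s^*>x)$ and $a=xp\sim\varphi(x)$,
\[
P(s_{(n)}^*\le x)\le e^{ax\rho_n}\big(E[e^{as^*};\,s^*\le x]\big)^{n-r}\le e^{ax\rho_n}\big(e^{a^2/2}-p-a^2\big)^{n-r}.
\]
Here $ax\rho_n=O(xn^{5/8})$, whereas $na^2$ is of order $n^{3/4}$. It follows that
\[
\Delta_n(x)\ge(\tfrac12-o(1))\,n\varphi(x)^2.
\]
Thus the condition on the variances in Theorem~\ref{thm:max}(ii) cannot be omitted, while Theorem~\ref{thm:main} still gives the correct order.
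\end{ex}

\section*{Appendix}
\appendix

\section{Proof of Assertion 1}

The assertion is a weighted inequality of Littlewood--Offord type. Its proof uses the resampling argument that gives concentration inequalities in Stein's method; see \cite{CGS2011}.

\begin{proof}
The function $\Psi=H\cdot(\one\{s\ge k\}+\one\{s>k\})$ is nondecreasing. Let $X=(X_1,\ldots,X_r)$, and obtain $X^{(j)}$ by replacing $X_j$ with an independent copy $X_j'$. Then
\[
E[(X_j-EX_j)\Psi]=\tfrac12E\big[|X_j-X_j'|\,|\Psi(X)-\Psi(X^{(j)})|\big].
\]
Suppose that $X_j\ne X_j'$. At most one of $X$ and $X^{(j)}$ has sum $k$. If $X$ does, then $\Psi(X)=H(X)$, while $\Psi(X^{(j)})$ is either $0$ or at least $2H(X)$. By symmetry, the last display is therefore at least $E[|X_j-X_j'|H;\,s=k]$. Moreover,
\[
E\big[|X_j-X_j'|\bigm|X\big]\ge\frac1mE\big[(X_j-X_j')^2\bigm|X\big]\ge\frac{\Var(X_j)}m.
\]
Summing over $j\in J$, we get
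\[
\frac{\Var(T)}mE[H;\,s=k]\le E[T\Psi]\le2E[HT^+],
\]
which is \eqref{eq:anti1}.

For $J=\{1,\ldots,r\}$, the Cauchy--Schwarz inequality gives $\sqrt{\Var(s)}\,E[H;s=k]\le2m(EH^2)^{1/2}$. Adding the trivial bound $E[H;s=k]\le(EH^2)^{1/2}$ yields \eqref{eq:anti2}. For nonincreasing $H$, replace each $X_j$ by $m-X_j$.
\end{proof}

\section{Proof of Assertion 2}

As in the local lemma of \cite{EL1975}, we use induction on the number of conditions. The induction closes because a tilt in favor of the player being removed can only lower the scores of those who remain.

\begin{proof}
The constants $C$ in this proof do not depend on $K$. Assume the assertion for all proper subsets of $U$. The array $\theta$ is $S$-admissible, so $P_\theta(A_S)>0$: this is trivial if $S$ is empty, and otherwise follows from the assertion for $S$, by (b).

For $a=(a_j)_{j\ne i}$ with $0\le a_j\le2/m$, let $\theta+a$ be obtained by adding $a_j$ to $\theta_{ij}$ and subtracting it from $\theta_{ji}$. Thus $P_{\theta+a}$ is $P_\theta$ weighted by $\exp(\sum_ja_jX_{ij})$. For $j\in S$, antisymmetry and $U$-admissibility force $\theta_{ji}=\alpha_{ji}$. Hence $\theta+a$ is $S$-admissible. We claim that
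\begin{equation}\label{eq:drift}
E_{\theta+a}[X_{ij}\mid A_S]\le L_{ij}'(\theta_{ij}+a_j+\lambda_j)\qquad(j\ne i).
\end{equation}
If $j\notin S$, this holds because $X_{ij}$ is independent of $A_S$. If $j\in S$, part (d) for $S$ shows that the conditional law of $X_{ij}$ has a nonincreasing density, proportional to $g(u)e^{-\lambda_ju}$, with respect to the original law tilted by $\theta_{ij}+a_j+\lambda_j$. This proves \eqref{eq:drift}. All tilts of the games of $i$ used below lie in $[-3/m,4/m]$.

\smallskip
\noindent\emph{Parts (a) and (b).}
Let $\one_J$ be the indicator vector of $J$, and put $b_j=(\alpha_{ij}+\lambda_j)^+\le2/m$. Since $\theta_{ij}\le\alpha_{ij}$, relations \eqref{eq:drift}, \eqref{eq:var} and \eqref{eq:cond} give
\begin{align*}
\log E_\theta\Big[\exp\Big(t_i\sum_{j\in J}X_{ij}\Big)\Bigm|A_S\Big]
&=\int_0^{t_i}\sum_{j\in J}E_{\theta+z\one_J}[X_{ij}\mid A_S]\,dz
\le\int_0^{t_i}\sum_{j\in J}L_{ij}'(z+b_j)\,dz\\
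&\le\sum_{j\in J}L_{ij}(t_i)+e^3t_i\sum_{j\in J}v_{ij}b_j
\le\sum_{j\in J}L_{ij}(t_i)+e^3.
\end{align*}
This is (a). Taking all opponents for $J$, we obtain
\begin{equation}\label{eq:mgf}
E_\theta[e^{t_i(s_i-k)}\mid A_S]\le C\beta_i\qquad(k\ge k_i-m).
\end{equation}
Markov's inequality and $\beta_i\le1/K$ give (b) if $K$ is large enough.

\smallskip
\noindent\emph{Part (c).}
Let $\theta'=\theta+(t_i,\ldots,t_i)$. For $k\ge k_i-m$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:untilt}
P_\theta(s_i=k\mid A_S)=E_\theta[e^{t_i(s_i-k)}\mid A_S]\,P_{\theta'}(s_i=k\mid A_S)\le C\beta_iP_{\theta'}(s_i=k\mid A_S).
\end{equation}
Put
\[
T=\sum_{j\in J_i}\{X_{ij}-L_{ij}'(\theta_{ij}')\},\qquad d=\sum_{j\in J_i}v_{ij}\lambda_j,\qquad\zeta=\frac1{m(1+w_i)}.
\]
Because $t_i+\zeta\le2/m$, we may integrate \eqref{eq:drift} again:
\[
\log E_{\theta'}[e^{\zeta T}\mid A_S]\le\int_0^\zeta\sum_{j\in J_i}\{L_{ij}'(\theta_{ij}'+z+\lambda_j)-L_{ij}'(\theta_{ij}')\}\,dz\le e^4(1+\zeta d).
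\]
Since $e^{\zeta T^+}\le1+e^{\zeta T}$, Jensen's inequality yields $E_{\theta'}[T^+\mid A_S]\le C(1+w_i+d)$.

The probability of $A_S$ given the games of $i$ is a nondecreasing function $H$ of $(X_{ij})_{j\ne i}$, and $\Var_{\theta'}(T)\ge e^{-4}w_i^2$. If $w_i\ge1$, then \eqref{eq:anti1}, applied under $P_{\theta'}$, gives
\[
P_{\theta'}(s_i=k\mid A_S)\le\frac C{1+w_i}\Big(1+\frac d{1+w_i}\Big).
\]
For $w_i<1$ this bound is trivial. Insert it in \eqref{eq:untilt} and sum over the $2m$ values of $k$ in the definition of $N_i$. By the third condition in \eqref{eq:cond}, $P_\theta(N_i\mid A_S)\le C\lambda_i/K$. This proves (c) if $K$ is large enough.

\smallskip
\noindent\emph{Part (d).}
The event $A_S$ does not involve the game $(l,i)$, and raising $X_{li}$ lowers $s_i$. So (b) and (c) give
\[
g(u)\ge\tfrac34P_\theta(A_S),\qquad 0\le g(u+1)-g(u)\le P_\theta(N_i\cap A_S)\le\tfrac12\lambda_iP_\theta(A_S).
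\]
These imply (d). The requirements placed on $K$ depend only on $m$, so the induction is complete.
\end{proof}

\section{Proof of Assertion 3}

\begin{proof}
Write $X=(X_{il})_{l\in V}$. For $0\le z\le t_i$, let a superscript $z$ indicate that every coordinate of $X$ is tilted by $z$. We use the Efron--Stein inequality \citep[Theorem 3.1]{BLM2013}: for independent coordinates,
\[
\Var H\le\tfrac12\sum_lE\big(H(X)-H(X^{(l)})\big)^2,
\]
where $X^{(l)}$ has its $l$th coordinate replaced by an independent copy $X_{il}'$. Let $H_l$ be $H$ with that coordinate set to $0$. Then $H_l\le H$, and $H_l$ is independent of $X_{il}$ and $X_{il}'$. By \eqref{eq:lip},
\[
|H(X)-H(X^{(l)})|\le C\gamma_l|X_{il}-X_{il}'|H_l.
\]
With \eqref{eq:var}, this gives $\Var^z(H)\le C\varepsilon_i^2E^z[H^2]$. Since $\varepsilon_i\le\delta$ is small,
\begin{equation}\label{eq:ES}
\Var^z(H)\le C\varepsilon_i^2(E^zH)^2.
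\end{equation}
Therefore
\[
\Big|\frac d{dz}\log E^zH\Big|=\frac{|\Cov^z(H,s_i')|}{E^zH}\le C\varepsilon_i\sigma_i.
\]
Put $t=t_i$. Integrating and using \eqref{eq:tsigma}, we obtain
\begin{equation}\label{eq:ratio}
|\log(E^tH/EH)|\le C\varepsilon_it\sigma_i\le C\delta.
\end{equation}

For $k\ge k_i-m$ let $B_k=Ee^{t(s_i'-k)}$. Since $s_i'\le s_i$, we have $B_k\le e\beta_i$. Hence
\[
E[H;\,s_i'>k_i-m]\le B_{k_i-m}E^tH\le C\beta_iEH.
\]
Next, $1+\sqrt{\Var^t(s_i')}\ge(1+\sigma_i)/C$ by \eqref{eq:var}. So \eqref{eq:anti2}, applied to the constant function, gives
\[
P(s_i'=k)=B_kP^t(s_i'=k)\le C\gamma_i.
\]
Finally, the positive part of $H-E^tH$ is nondecreasing and its negative part is nonincreasing. Applying \eqref{eq:anti2} to each and using \eqref{eq:ES}, we get
\[
\big|E[H;\,s_i'=k]-P(s_i'=k)E^tH\big|=B_k\big|E^t[H-E^tH;\,s_i'=k]\big|\le C\gamma_i\varepsilon_iE^tH.
\]
Dividing by $EH$ and using \eqref{eq:ratio} completes the proof.
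\end{proof}

\begin{thebibliography}{99}

\bibitem[Amir and Malinovsky(2024)]{AM2024}
Amir, G., Malinovsky, Y. (2024). Uniqueness of maximum scores in countable-outcome round-robin tournaments. arXiv:2411.02141.

\bibitem[Barbour et al.(1992)]{BHJ1992}
Barbour, A. D., Holst, L., Janson, S. (1992). \emph{Poisson Approximation}. Clarendon Press, Oxford.

\bibitem[Boucheron et al.(2013)]{BLM2013}
Boucheron, S., Lugosi, G., Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chen et al.(2011)]{CGS2011}
Chen, L. H. Y., Goldstein, L., Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem[Erd\H{o}s and Lov\'asz(1975)]{EL1975}
Erd\H{o}s, P., Lov\'asz, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, Vol. II, North-Holland, 609--627.

\bibitem[Feller(1943)]{F1943}
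Feller, W. (1943). Generalization of a probability limit theorem of Cram\'er. \emph{Trans. Amer. Math. Soc.} 54, 361--372.

\bibitem[Huber(1963)]{H1963}
Huber, P. J. (1963). A remark on a paper of Trawinski and David entitled: Selection of the best treatment in a paired-comparison experiment. \emph{Ann. Math. Statist.} 34, 92--94.

\bibitem[Isaev et al.(2020)]{IIM2020}
Isaev, M., Iyer, T., McKay, B. D. (2020). Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. \emph{Electron. J. Combin.} 27, P1.26.

\bibitem[Janson(1990)]{J1990}
Janson, S. (1990). Poisson approximation for large deviations. \emph{Random Structures Algorithms} 1, 221--229.

\bibitem[Kahn and Neiman(2012)]{KN2012}
Kahn, J., Neiman, M. (2012). Conditional negative association for competing urns. \emph{Random Structures Algorithms} 41; arXiv:1001.0610.

\bibitem[Malinovsky(2022)]{M2022}
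Malinovsky, Y. (2022). On the distribution of winners' scores in a round-robin tournament. \emph{Probab. Engrg. Inform. Sci.} 36; with correction, arXiv:2201.05018.

\bibitem[Malinovsky(2026a)]{M2026a}
Malinovsky, Y. (2026a). Extreme score distributions in countable-outcome round-robin tournaments of equally strong players. arXiv:2601.15950.

\bibitem[Malinovsky(2026b)]{M2026b}
Malinovsky, Y. (2026b). Distinct extreme scores in random round-robin tournaments. arXiv:2603.06886.

\bibitem[Malinovsky and Moon(2022)]{MM2022}
Malinovsky, Y., Moon, J. W. (2022). On negative dependence inequalities and maximal scores in round-robin tournaments. \emph{Statist. Probab. Lett.} 185, 109432; arXiv:2104.01450.

\bibitem[Malinovsky and Moon(2024)]{MM2024}
Malinovsky, Y., Moon, J. W. (2024). On round-robin tournaments with a unique maximum score. \emph{Australas. J. Combin.} 89, 24--31.

\bibitem[Malinovsky and Rinott(2023)]{MR2023}
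Malinovsky, Y., Rinott, Y. (2023). On tournaments and negative dependence. \emph{J. Appl. Probab.} 60; arXiv:2206.08461.

\bibitem[McKay and Wang(1996)]{MW1996}
McKay, B. D., Wang, X. (1996). Asymptotic enumeration of tournaments with a given score sequence. \emph{J. Combin. Theory Ser. A} 73, 77--90.

\bibitem[McKay et al.(2002)]{MWW2002}
McKay, B. D., Wanless, I. M., Wormald, N. C. (2002). Asymptotic enumeration of graphs with a given upper bound on the maximum degree. \emph{Combin. Probab. Comput.} 11, 373--392.

\bibitem[Riordan and Selby(2000)]{RS2000}
Riordan, O., Selby, A. (2000). The maximum degree of a random graph. \emph{Combin. Probab. Comput.} 9, 549--572.

\bibitem[Ross(2022)]{R2022}
Ross, S. M. (2022). Team's seasonal win probabilities. \emph{Probab. Engrg. Inform. Sci.} 36; doi:10.1017/S026996482100019X.

\bibitem[Su et al.(2025)]{SZH2025}
Su, Y., Zou, Z., Hu, T. (2025). Negative dependence in knockout tournaments. arXiv:2505.01971.

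\bibitem[Talagrand(1996)]{T1996}
Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.

\end{thebibliography}

\end{document}
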